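# Leave-One-Variable-Out prediction without causal knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-One-Variable-Out (LOVO) cross-validation scores a causal model by how well it predicts the dependence of $X$ and $Y$ from one data set without $Y$ and one without $X$, averaged over pairs $(X,Y)$. We ask how small this error can be made with no causal knowledge. Although no single pair is identifiable in general, the average over pairs is controlled for every distribution: ridge regression predicts the correlations of $d$ variables up to a constant multiple of the sampling error plus $1.3/\sqrt{d-1}$.

When $d$ is much larger than the size $n$ of each data set, we find the sharp constant for linear structural equation models. The worst-case excess squared error over the sample covariance of all $2n$ complete observations is $(1/6+o(1))/n$, whether or not the true graph is known. For Gaussian data, never observing $X$ and $Y$ together thus costs a quarter of the sample in the worst case. In the same regime, the ridge predictor is, to first order, at least as accurate as parent adjustment with the true graph on every sparse linear DAG model.

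## 1 Introduction

Causal ground truth is scarce, which has motivated methods that test the output of causal discovery against itself (Faller et al., 2024; Jahn and Janzing, 2026) or against statistics it has not seen. Tsamardinos et al. (2012) used causal models to predict dependences between variables that were never measured together. Janzing et al. (2023) gave generalization bounds for such predictions in terms of the VC dimension of a class of causal models.

Schkoda et al. (2024) turned this idea into LOVO cross-validation. They split the variables into $X$, $Y$ and the rest $\boldsymbol Z$, and use graphs learned on $(X,\boldsymbol Z)$ and $(Y,\boldsymbol Z)$ to predict the relation between $X$ and $Y$. The error is averaged over pairs and compared with that of a non-causal maximum entropy (MaxEnt) baseline. They also show that the two marginals do not determine $P(X,Y)$. This suggests that a small LOVO error is evidence of a correct inductive bias, although they leave open whether the bias has to be causal.

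Their impossibility result concerns one pair, whereas the cross-validation error is an average over pairs. We therefore ask: *what is the smallest LOVO cross-validation error that can be guaranteed without causal knowledge, and how much does the true graph improve on it?*

The answer depends on the ratio of the number of variables $d$ to the sample size $n$. For $d\ll n$, the graph can reduce the squared error by a factor of order $n/d$. For $d\gg n$, it does not improve the worst-case error even in the leading constant. In that regime, a ridge-regularized MaxEnt baseline matches parent adjustment with the true graph on every sparse linear model. This regime is relevant because sparse graphs can be learned consistently with $d\gg n$ (Kalisch and Bühlmann, 2007).

Work on variables that are never observed jointly usually assumes low rank or a factor model (Bishop and Yu, 2014; Ahfock et al., 2021), or a sparse precision matrix (Vinci et al., 2019). We make no structural assumption on the covariance matrix. Two earlier lines of work are close to our starting point:

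- The telescoping argument in Lemma 1 is that of the pinning lemma and correlation rounding (Montanari, 2008; Barak et al., 2011).
- Correlation matrices have max-norm one, so the completion bounds of Foygel and Srebro (2011) apply to randomly sampled entries. Up to logarithms, they give the order of error in Theorem 3, which is a deterministic leave-one-out counterpart.

These results concern orders of magnitude. They cannot rank causal and non-causal predictors when both have squared error of order $1/n$. Our main contributions, Theorems 4–6, give the leading constants needed for that comparison.

**Structure of the paper:** Section 2 defines the error and its benchmarks. Section 3 constructs the non-causal predictors, and Section 4 compares them with predictors that know the graph. The appendix contains the proofs.

**Notation and technical assumptions:** The vector $\boldsymbol W=(W_1,\dots,W_d)$, $d\ge3$, is centered and has covariance matrix $\Sigma=(\sigma_{ij})$. Units are chosen so that $\sigma_{ii}\le1$. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $\preceq$ for the semidefinite order. The letter $C$ denotes constants that depend only on the moment parameter $\kappa$ of Section 3.3.

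## 2 Building blocks for comparing LOVO predictors

We have two independent samples, each consisting of $n$ independent copies of $\boldsymbol W$. Their empirical second moment matrices are $A$ and $B$. For an ordered pair $i\ne j$, put $X=W_i$ and $Y=W_j$, and let $Z$ index the other variables.

A *LOVO predictor* $f$ estimates each $\sigma_{ij}$ by a function $f_{ij}$ of the first sample with $Y$ deleted and the second sample with $X$ deleted. Its error on a set $\mathcal U$ of ordered pairs is

$$\mathrm{CV}_{\mathcal U}(f)=\frac1{|\mathcal U|}\sum_{(i,j)\in\mathcal U}\mathbb E\,(f_{ij}-\sigma_{ij})^2 .$$

We omit $\mathcal U$ when it contains all pairs. In practice, $\sigma_{ij}$ is replaced by an unbiased estimate from a third sample. This adds the same amount to the error of every predictor.

Our first benchmark is direct observation. Let

$$v=\frac1{d(d-1)}\sum_{i\ne j}\operatorname{Var}(W_iW_j).$$

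The sample covariance of $m$ complete observations has error $v/m$. If nothing were deleted, we would obtain $v/(2n)$.

Our second benchmark is *parent adjustment*, the three-step predictor of Schkoda et al. (2024), with the true graph and least squares regression. Suppose that the variables are numbered in a causal order of a DAG $G$, and

$$W_j=\sum_{l\in\mathrm{pa}(j)}c_{jl}W_l+N_j,\tag{1}$$

where the $N_j$ are independent and centered, and have densities and variances $\omega_j$. For an unlinked pair whose set $S=\mathrm{pa}(i)\cup\mathrm{pa}(j)$ has at most $n$ elements, put

$$f^{\rm pa}_{ij}=A_{iS}B_{SS}^{-1}B_{Sj}\quad(i<j),\qquad f^{\rm pa}_{ij}=A_{iS}A_{SS}^{-1}B_{Sj}\quad(i>j),$$

with $f^{\rm pa}_{ij}=0$ if $S$ is empty. Thus the causally later variable, whose regression on $\boldsymbol W_S$ is linear, is imputed into the sample that lacks it.

## 3 Constructing LOVO predictors without causal discovery

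### 3.1 Connection of averaging and LOVO prediction

We begin with infinite samples, so that $P(X,\boldsymbol Z)$ and $P(Y,\boldsymbol Z)$ are known.

**Lemma 1 (a probabilistic law for the average).** *Number the variables arbitrarily. Let $f_{ij}$ be the covariance of $W_i$ with the linear regression of $W_j$ on $\{W_l:l<j,\ l\ne i\}$. Then $\mathrm{CV}(f)\le 1/(d-1)$ for every distribution. For even $d$, no predictor has a smaller worst-case error, even if it is given the true DAG.*

Any one prediction can be badly wrong, but the squared errors involving a fixed $X$ add up to at most its variance.

The MaxEnt predictor, which adjusts for all of $\boldsymbol Z$, has no such guarantee. Take exchangeable standard Gaussian variables with sum zero. Then $\boldsymbol Z$ determines $X+Y$ and is independent of $X-Y$. MaxEnt therefore misses every covariance by $\frac14\operatorname{Var}(X-Y)=\frac{d}{2(d-1)}>\frac12$. By continuity, it also fails for nearby nonsingular distributions.

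### 3.2 LOVO prediction via ridge regression

Regularization removes this failure and makes the predictor usable with finite samples.

**Definition 2 (ridge baselines).** For $\lambda>0$, let

$$p_{ij}=A_{iZ}(B_{ZZ}+\lambda I)^{-1}B_{Zj},\qquad q_{ij}=A_{iZ}(A_{ZZ}+\lambda I)^{-1}B_{Zj}.$$

The predictors $f^{\rm ridge}$ and $f^{\rm sym}$ are $p$ and $(p+q)/2$, respectively, truncated to $[-1,1]$.

The predictor $p$ regresses $Y$ on all of $\boldsymbol Z$ with a ridge penalty and imputes it into the first sample. The predictor $q$ treats $X$ in the same way.

Our first guarantee is deterministic, so it holds however the data were generated. Write $\operatorname{rms}(\cdot)$ for the root mean square of the off-diagonal entries of a matrix.

**Theorem 3 (LOVO without assumptions).** *Let $A,B,\Sigma$ be any $d\times d$ correlation matrices, and let $\lambda=2$. Then*

$$\operatorname{rms}(p-\Sigma)\le 3\operatorname{rms}(A-\Sigma)+2\operatorname{rms}(B-\Sigma)+\frac{1.3}{\sqrt{d-1}} .$$

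Applied to the two sample correlation matrices, this bounds the root mean square LOVO error, and hence the mean absolute error. If sample correlations are accurate to order $n^{-1/2}$, LOVO predictions are accurate to order $n^{-1/2}+d^{-1/2}$.

### 3.3 Sharp constants for linear models

For the leading constant we assume that, for all $d\times d$ matrices $\Theta$,

$$\operatorname{Var}(\boldsymbol W^\top\Theta\boldsymbol W)\le\kappa\,\|\Sigma^{1/2}\Theta\Sigma^{1/2}\|_F^2 .\tag{Q}$$

If $\xi$ has independent standardized entries and $K$ is symmetric, then

$$\operatorname{Var}(\xi^\top K\xi)=\sum_l(\mathbb E\xi_l^4-1)K_{ll}^2+2\sum_{l\ne m}K_{lm}^2 .$$

Hence (Q) holds for every linear image of $\xi$, with $\kappa=\max\{2,\max_l\mathbb E\xi_l^4-1\}$. This covers all Gaussian distributions and all linear structural equation models with noise of bounded kurtosis, including those with cycles or hidden confounders.

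From now on, assume $d\ge n\ge4$ whenever the ridge baselines are used, and set

$$\eta=\max\{n^{-1/12},(n/d)^{1/4}\},\qquad\lambda=\eta d/n .$$

The penalty does not depend on the data, and $\eta\to0$ when $n\to\infty$ and $d/n\to\infty$. Define

$$t=\frac1d\operatorname{tr}\Sigma,\qquad u=\frac1d\,\mathbb E\operatorname{tr}\big(\lambda\Sigma(B+\lambda I)^{-1}\big),$$

so that $0\le u\le t\le1$. Roughly, $u$ is the variance per variable in directions that one sample fails to span.

**Theorem 4 (error of the ridge baselines).** *Under (Q),*

$$\mathrm{CV}(f^{\rm ridge})\le\frac{v-u^2+C\eta}{n},\qquad \mathrm{CV}(f^{\rm sym})\le\frac{v+2tu-3u^2+C\eta}{2n}.$$

*In particular,*

$$\mathrm{CV}(f^{\rm sym})\le\frac{v}{2n}+\frac{1}{6n}+\frac{C\eta}{n},$$

*and for Gaussian data $\mathrm{CV}(f^{\rm sym})\le \frac{2v}{3n}+\frac{C\eta}n$.*

For every Gaussian distribution, the $2n$ incomplete observations are therefore worth $3n/2$ complete ones, up to the remainder term.

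The proof shows that $p$ is close to the matrix $A$ multiplied by a soft projection onto the span of the second sample. To first order, the projection saves at least $tu/n$ in variance and costs at most $u(t-u)/n$ in squared bias. Both bounds depend on the spectrum of $\Sigma$ only through $t$ and $u$, which is why no spectral assumption is needed.

## 4 Comparison: LOVO prediction in presence of the true graph

We first compare with parent adjustment, one model at a time. Let $\bar\omega=\frac1d\sum_j\omega_j$.

**Theorem 5 (ridge matches parent adjustment).** *Let $\boldsymbol W$ follow (1) and satisfy (Q). Let $\mathcal U$ be a fixed set of unlinked pairs on which $f^{\rm pa}$ is defined, containing a fraction $1-\varepsilon\ge\frac12$ of all pairs. Then*

$$\mathrm{CV}_{\mathcal U}(f^{\rm ridge})\le \mathrm{CV}_{\mathcal U}(f^{\rm pa})+\frac{C(\eta+\varepsilon)}{n}.$$

*If $\boldsymbol W$ is Gaussian with unit variances, then also*

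$$\mathrm{CV}_{\mathcal U}(f^{\rm sym})\le \mathrm{CV}_{\mathcal U}(f^{\rm pa})-\frac{(1-\bar\omega)^2}{3n}+\frac{C(\eta+\varepsilon)}{n}.$$

For every DAG with in-degree at most $n/2$, we may take all unlinked pairs, and then $\varepsilon\le n/(d-1)$. In the second statement, $1-\bar\omega$ is the average fraction of variance explained by the parents. If it stays bounded away from zero, parent adjustment with the true graph is eventually strictly worse than $f^{\rm sym}$.

On particular DAGs the graph can be put to better use, for instance by predicting zero for pairs that it declares independent. In the worst case, however, no use of the graph improves on Theorem 4.

**Theorem 6 (optimality, even with the true graph).** *For every $\varepsilon>0$ there are $r$ and $n_0$ with the following property. For all $n,d\ge n_0$, there is a DAG $G$ on $d$ nodes with in-degree at most $r$ such that every LOVO predictor $f$, which may depend on $G$, satisfies*

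$$\mathrm{CV}(f)\ge\frac{v}{2n}+\frac{1/6-\varepsilon}{n}\qquad\text{and}\qquad \mathrm{CV}(f)\ge\Big(\frac23-\varepsilon\Big)\frac vn$$

*for some Gaussian distribution that is Markov to $G$, has variances at most one, and has $v\ge1-\varepsilon$.*

Theorems 4 and 6 together answer our question for $d\gg n$. For fixed $\kappa\ge2$, as $n\to\infty$ and $d/n\to\infty$,

$$n\,\inf_f\ \sup_{P\text{ satisfying (Q)}}\Big(\mathrm{CV}(f)-\frac v{2n}\Big)\longrightarrow\frac16 .$$

The limit is the same if the supremum runs over linear Gaussian DAG models and $f$ is told the DAG. The lower bound uses only unlinked pairs, so it does not come from a failure of identifiability.

With many more observations than variables, the comparison is reversed.

**Lemma 7 (the graph helps when $n\gg d$).** *For $d\ge3$ and $n\ge6$, there is a family of Gaussian DAG models with a common set $\mathcal U$ of unlinked pairs such that $\mathrm{CV}_{\mathcal U}(f^{\rm pa})\le C/n$ on every member. Every predictor $f$ that is not told the graph has $\mathrm{CV}_{\mathcal U}(f)\ge1/(128d)$ on some member.*

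The simulations of Schkoda et al. (2024), with at most ten variables and mostly thousands of observations, lie in the regime $n\gg d$.

## 5 Conclusions

A small average LOVO error need not reflect causal knowledge. A root mean square error of order $n^{-1/2}+d^{-1/2}$ is available without any. For $d\gg n$, ridge regression attains the optimal worst-case constant and matches parent adjustment with the true graph. It is therefore a natural baseline for LOVO cross-validation. In that regime, failing to beat it does not show that a graph is wrong. Our bounds leave room for tests that concentrate on a small, well-chosen set of pairs.

The sharp constants concern squared error for covariances under (Q), and we have not optimized the slowly decaying remainder $\eta$. The exact constants without (Q), and for $d$ proportional to $n$, remain open.

## References

D. Ahfock, S. Pyne, and G. J. McLachlan. Data fusion using factor analysis and low-rank matrix completion. *Statistics and Computing*, 31, 2021.

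B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *NeurIPS*, 2014.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52, 2024.

P. M. Faller, L. C. Vankadara, A. A. Mastakouri, F. Locatello, and D. Janzing. Self-compatibility: evaluating causal discovery without ground truth. *AISTATS*, 2024.

R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

G. H. Golub, M. Heath, and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 21, 1979.

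E. Jahn and D. Janzing. Evaluating bivariate causal statements based on mutual compatibility. arXiv:2606.00278, 2026.

D. Janzing, P. M. Faller, and L. C. Vankadara. Reinterpreting causal discovery as the task of predicting unobserved joint statistics. arXiv:2305.06894, 2023.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 8, 2007.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

D. Schkoda, P. M. Faller, P. Blöbaum, and D. Janzing. Cross-validating causal discovery via Leave-One-Variable-Out. arXiv:2411.05625, 2024.

J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

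I. Tsamardinos, S. Triantafillou, and V. Lagani. Towards integrative causal analysis of heterogeneous data sets and studies. *JMLR*, 13, 2012.

G. Vinci, G. Dasarathy, and G. I. Allen. Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573, 2019.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Fix $i$. For $j\ne i$, let $r_j$ be the residual of the regression that defines $f_{ij}$. The regression coefficients are determined by $P(Y,\boldsymbol Z)$, and $f_{ij}$ is then determined by $P(X,\boldsymbol Z)$. The $r_j$ are Gram–Schmidt residuals, so they are uncorrelated and have variance at most one. Bessel's inequality gives

$$\sum_{j\ne i}(\sigma_{ij}-f_{ij})^2=\sum_{j\ne i}\operatorname{Cov}(W_i,r_j)^2\le\sigma_{ii}\le1 .$$

Summing over $i$ proves the upper bound.

For the lower bound, let the DAG consist of $d/2$ disjoint edges. Take standard Gaussian variables with correlation $\pm\rho$ on each edge, with independent uniform signs. For a linked pair, neither leave-one-out marginal depends on the sign of that pair. Averaged over the signs, each of these $d$ ordered pairs therefore has squared error at least $\rho^2$. Let $\rho\to1$. ∎

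### A.2 Proof of Theorem 3

In the rest of the appendix,

$$R=\lambda(B+\lambda I)^{-1},\qquad T_B=I-R,\qquad M=AR,$$

and $T_A$ is defined from $A$ in the same way. The next identity is a two-variable version of the leave-one-out formula for ridge regression (Golub et al., 1979).

**Lemma 8 (leaving out a pair).** *For $i\ne j$ there is $\gamma_{ij}\in[1,1+B_{jj}/\lambda]$ such that*

$$A_{ij}-p_{ij}=\gamma_{ij}\Big(M_{ij}-M_{ii}\frac{R_{ij}}{R_{ii}}\Big).$$

*Moreover, $\sum_{j\ne i}(R_{ij}/R_{ii})^2\le B_{ii}/\lambda$.*

*Proof.* Define $g\in\mathbb R^d$ by $g_i=0$, $g_j=1$ and $g_Z=-(B_{ZZ}+\lambda I)^{-1}B_{Zj}$. Then $(Ag)_i=A_{ij}-p_{ij}$.

The vector $(B+\lambda I)g$ vanishes on $Z$, so it equals $\lambda(\gamma e_j+\alpha e_i)$ for some $\gamma,\alpha$. Its $j$-th coordinate gives

$$\lambda\gamma=\lambda+B_{jj}-B_{jZ}(B_{ZZ}+\lambda I)^{-1}B_{Zj}\in[\lambda,\lambda+B_{jj}],$$

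because $B\succeq0$. Hence $g=\gamma Re_j+\alpha Re_i$, and $g_i=0$ forces $\alpha=-\gamma R_{ij}/R_{ii}$. This proves the identity.

Since $R^2\preceq R$, we have $\sum_{j\ne i}R_{ij}^2\le R_{ii}-R_{ii}^2$. The second claim now follows from $1/R_{ii}\le(R^{-1})_{ii}=1+B_{ii}/\lambda$. ∎

For Theorem 3, we have $B_{ii}/\lambda=\frac12$. Lemma 8, the triangle inequality and Cauchy–Schwarz give

$$\sum_{j\ne i}(A_{ij}-p_{ij})^2\le\frac94\Big[\Big(\sum_{j\ne i}M_{ij}^2\Big)^{1/2}+\frac{|M_{ii}|}{\sqrt2}\Big]^2\le\frac{27}8\sum_jM_{ij}^2 .$$

Every eigenvalue $s$ of $B$ satisfies $(s\lambda/(s+\lambda))^2\le s\lambda/4$. Therefore

$$\|M\|_F\le\|A-B\|_F+\|BR\|_F\le\|A-B\|_F+\sqrt{d/2}.$$

The diagonal of $A-B$ is zero, so

$$\operatorname{rms}(A-p)\le\sqrt{27/8}\,\operatorname{rms}(A-B)+\frac{\sqrt{27/16}}{\sqrt{d-1}} .$$

The claim follows from $\sqrt{27/8}<2$, $\sqrt{27/16}<1.3$ and the triangle inequality. ∎

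### A.3 Proof of Theorem 4

We first bound the bias of the matrix $AT_B$, then the errors of $AT_B$ and $(AT_B+T_AB)/2$. These matrices use the deleted columns, so the last step transfers the bounds to the LOVO predictors. Throughout, we use

$$\eta\le1,\qquad n\lambda=\eta d,\qquad\lambda\ge\eta^{-3},\qquad\|\Sigma\|\le\|\Sigma\|_F\le d,$$

and the consequence $\operatorname{Var}(W_iW_j)\le\kappa$ of (Q), which also holds for $i=j$.

The next lemma uses the leave-one-observation-out method for resolvents (Silverstein and Bai, 1995; see Mourtada and Rosasco, 2022, and Cheng and Montanari, 2024, for dimension-free analyses). We need a version that is uniform over all spectra and uses only (Q).

**Lemma 9 (bias).** *The quantity $\beta=\mathbb E\operatorname{tr}(\Sigma^2R)$ satisfies $\beta\le\frac{d^2}{n}\big(u(t-u)+C\eta\big)$.*

*Proof.* Let $w_1,\dots,w_n$ be the second sample. For $J\subseteq\{1,\dots,n\}$, put

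$$R_J=\lambda\Big(\frac1n\sum_{l\in J}w_lw_l^\top+\lambda I\Big)^{-1},\qquad b_J=\operatorname{tr}(\Sigma^2R_J).$$

Both decrease when $J$ grows.

*Step 1: a rough bound.* Let $|J|=m\ge1$ and $B_J=\frac1m\sum_{l\in J}w_lw_l^\top$. Then

$$\sqrt{b_J}=\|\Sigma R_J^{1/2}\|_F\le\|\Sigma-B_J\|_F+\|B_JR_J^{1/2}\|_F,\qquad\|B_JR_J^{1/2}\|_F^2\le\frac{n\lambda}m\operatorname{tr}B_J .$$

Hence $\mathbb Eb_J\le2(\kappa+1)d^2/m$.

If $|J|\ge n-2$, then $J$ contains disjoint sets $J_1,J_2$ of size at least $n/5$. We have $b_J^2\le b_{J_1}b_{J_2}$, and the two factors are independent. Thus

$$\mathbb Eb_J^2\le Cd^4/n^2\qquad(|J|\ge n-2).\tag{2}$$

*Step 2: three quadratic forms.* Let $\Phi=\Sigma^{1/2}R_J\Sigma^{1/2}$. Since $0\preceq\Phi\preceq\Sigma$,

$$\|\Phi\|^2\le\operatorname{tr}\Phi^2\le\operatorname{tr}(\Sigma\Phi)=b_J .\tag{3}$$

For $w=w_l$ with $l\notin J$, define

$$Q=w^\top R_Jw,\qquad U=w^\top\Sigma R_Jw,\qquad D=w^\top R_J\Sigma R_Jw .$$

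The corresponding matrices on the right of (Q) are $\Phi$, $\Sigma\Phi$ and $\Phi^2$. By (3),

$$\|\Sigma\Phi\|_F^2\le\|\Sigma\|\,\|\Phi\|\operatorname{tr}(\Sigma\Phi)\le d\,b_J^{3/2}.$$

Conditionally on $R_J$, we therefore have

$$\begin{aligned}
&\mathbb EQ=\operatorname{tr}(\Sigma R_J),&&\operatorname{Var}Q\le\kappa b_J,\\
&\mathbb EU=b_J,&&\operatorname{Var}U\le\kappa d\,b_J^{3/2},\\
&\mathbb ED^2\le(1+\kappa)b_J^2 .
\end{aligned}\tag{4}$$

*Step 3: concentration of $Q$.* The Sherman–Morrison formula reads

$$R_{J\cup\{l\}}=R_J-\frac{R_Jww^\top R_J}{\eta d+Q}.\tag{5}$$

Adding $w$ thus lowers $\operatorname{tr}(\Sigma R_J)$ by at most $D/(\eta d)$. For $|J|\ge n-2$, (2) and (4) show that this decrease has second moment at most $Cd^2/(n\eta)^2$.

From now on, take $J=\{1,\dots,n-1\}$ and $w=w_n$. We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $F$ is a square-integrable function of independent variables and $F_l$ does not depend on the $l$-th one, then $\operatorname{Var}F\le\sum_l\mathbb E(F-F_l)^2$.

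Deleting one observation at a time gives $\operatorname{Var}\operatorname{tr}(\Sigma R_J)\le Cd^2/(n\eta^2)$. Together with (2), (4) and the bound on the decrease caused by $w_n$, this yields

$$\mathbb EQ\le du+\frac{Cd}{n\eta},\qquad\operatorname{Var}Q\le\frac{Cd^2}{n\eta^2}.\tag{6}$$

*Step 4: an exact identity.* Let $V=w^\top\Sigma Rw/\lambda$. By exchangeability of the sample and $RB/\lambda=I-R$, we have $\mathbb EV=d(t-u)$. By (5), $V=nU/(\eta d+Q)$. Hence

$$n\beta\le n\,\mathbb Eb_J=n\,\mathbb EU=d(t-u)(\eta d+\mathbb EQ)+\operatorname{Cov}(V,Q).\tag{7}$$

By (2) and (4), $\mathbb EU^2\le Cd^4n^{-3/2}$. Since $|V|\le n|U|/(\eta d)$, it follows that $\mathbb EV^2\le Cd^2n^{1/2}\eta^{-2}$. With (6), this gives

$$|\operatorname{Cov}(V,Q)|\le Cd^2n^{-1/4}\eta^{-2}\le Cd^2\eta .$$

Insert this and (6) into (7), and use $1/(n\eta)\le\eta$. ∎

**Lemma 10 (errors before deletion).** *Let $F_1=AT_B$ and $F_2=T_AB$. Then*

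$$\mathbb E\|F_1-\Sigma\|_F^2\le\frac{d^2}n(v-u^2+C\eta),$$

$$\mathbb E\Big\|\frac{F_1+F_2}2-\Sigma\Big\|_F^2\le\frac{d^2}{2n}(v+2tu-3u^2+C\eta).$$

*Proof.* Put $\bar R=\mathbb ER$ and $\Gamma=\mathbb E(\boldsymbol W\boldsymbol W^\top-\Sigma)^2\succeq0$. Then $\operatorname{tr}\Gamma\le d^2v+\kappa d$.

Write $F_1-\Sigma=(A-\Sigma)T_B-\Sigma R$. The samples are independent, $T_B^2\preceq I-R$ and $R^2\preceq R$. Therefore

$$\mathbb E\|F_1-\Sigma\|_F^2=\frac1n\mathbb E\operatorname{tr}(\Gamma T_B^2)+\mathbb E\operatorname{tr}(\Sigma^2R^2)\le\frac{\operatorname{tr}\Gamma-\operatorname{tr}(\Gamma\bar R)}n+\beta .$$

Moreover,

$$\operatorname{tr}(\Gamma\bar R)=d^2tu+\operatorname{Cov}\big(\boldsymbol W^\top\boldsymbol W,\ \boldsymbol W^\top\bar R\boldsymbol W\big)-\beta .$$

By (Q) and the argument for (3), applied to $\bar R$, the covariance is at most $\kappa d\sqrt\beta$ in absolute value. Since $\beta\le Cd^2/n$, we get $\operatorname{tr}(\Gamma\bar R)\ge d^2(tu-C\eta)$. Lemma 9 now gives the first claim, because $-tu+u(t-u)=-u^2$.

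For the second claim, let $K=\mathbb E[AT_A]=\mathbb E[BT_B]$. From $0\preceq AT_A\preceq A$ we get $0\preceq K\preceq\Sigma$. The Frobenius inner product $\langle F_1,F_2\rangle$ equals $\operatorname{tr}(AT_A\,BT_B)$, so its expectation is $\operatorname{tr}K^2\le\operatorname{tr}\Sigma^2$. Also,

$$\mathbb E\langle F_1,\Sigma\rangle=\mathbb E\langle F_2,\Sigma\rangle=\operatorname{tr}\Sigma^2-\beta .$$

Thus $\mathbb E\langle F_1-\Sigma,F_2-\Sigma\rangle\le2\beta$. As $F_2^\top$ has the same distribution as $F_1$,

$$\mathbb E\Big\|\frac{F_1+F_2}2-\Sigma\Big\|_F^2\le\frac12\mathbb E\|F_1-\Sigma\|_F^2+\beta .$$

The first claim and Lemma 9 finish the proof. ∎

*Transfer to the LOVO predictors.* Call a pair $(i,j)$ *good* if $A_{ii},A_{jj},B_{ii},B_{jj}\le2/\eta$. By Chebyshev's inequality, a given pair fails to be good with probability at most $4\kappa\eta^2/n$. Truncated predictions have squared error at most 4, so such pairs contribute at most $C\eta^2/n$ to CV.

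Since $F_1=A-M$, Lemma 8 gives

$$p_{ij}-(F_1)_{ij}=-(\gamma_{ij}-1)M_{ij}+\gamma_{ij}M_{ii}R_{ij}/R_{ii}.$$

For good pairs, $B_{ii}/\lambda$ and $B_{jj}/\lambda$ are at most $2\eta^2$. The two bounds in Lemma 8 therefore imply

$$\sum_{(i,j)\text{ good}}\big(p_{ij}-(F_1)_{ij}\big)^2\le C\eta^2\|M\|_F^2 .$$

Here $\mathbb E\|M\|_F^2\le2\,\mathbb E\|A-\Sigma\|_F^2+2\beta\le Cd^2/n$. Exchanging the samples and transposing gives the same bound in expectation for $q-F_2$.

Let $(f,F)$ be $(f^{\rm ridge},F_1)$ or $(f^{\rm sym},(F_1+F_2)/2)$. Truncation does not increase the error, so Minkowski's inequality yields

$$\Big(\mathbb E\sum_{(i,j)\text{ good}}(f_{ij}-\sigma_{ij})^2\Big)^{1/2}\le\big(\mathbb E\|F-\Sigma\|_F^2\big)^{1/2}+\frac{C\eta d}{\sqrt n}.$$

Square this, apply Lemma 10, and divide by $d(d-1)$. Since $v\le\kappa$ and $1/d\le\eta$, the first two bounds of the theorem follow.

The third bound follows from $2tu-3u^2\le t^2/3\le1/3$. For Gaussian data, $\operatorname{Var}(W_iW_j)\ge\sigma_{ii}\sigma_{jj}$, so $t^2\le v+1/d$. This gives the last bound. ∎

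### A.4 Proof of Theorem 5

*The error of parent adjustment.* By symmetry, it suffices to treat $i<j$. Write $W_j=c^\top\boldsymbol W_S+N_j$, where $N_j$ is independent of $(W_i,\boldsymbol W_S)$. Condition on the first sample and on the $S$-columns of the second. The least squares estimate of $c$ then has mean $c$ and covariance $\omega_jB_{SS}^{-1}/n$. Hence

$$n\,\mathbb E(f^{\rm pa}_{ij}-\sigma_{ij})^2=\operatorname{Var}(W_i\,c^\top\boldsymbol W_S)+\omega_j\,\mathbb E\big[A_{iS}B_{SS}^{-1}A_{Si}\big],\tag{8}$$

where both sides may be infinite.

The first term equals $\operatorname{Var}(W_iW_j)-\sigma_{ii}\omega_j$. The map $(a,K)\mapsto a^\top K^{-1}a$ is jointly convex for $K\succ0$. By Jensen's inequality, the expectation in the second term is at least $\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si}$. This is at least $\sigma_{ii}-\omega_i$, because $S\supseteq\mathrm{pa}(i)$.

Thus (8) is at least $\operatorname{Var}(W_iW_j)-\omega_i\omega_j$. These numbers are bounded by $\kappa+1$ in absolute value, and their average over all pairs is at least $v-\bar\omega^2$. Consequently,

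$$n\,\mathrm{CV}_{\mathcal U}(f^{\rm pa})\ge v-\bar\omega^2-C\varepsilon .\tag{9}$$

*Comparison of $u$ and $\bar\omega$.* Model (1) gives $\Sigma=LL^\top$ with $L$ lower triangular and $L_{ii}=\sqrt{\omega_i}\le1$. Let $\Pi$ be the orthogonal projection onto the range of $B$. It has rank at most $n$, and $R\succeq I-\Pi$. Hence

$$\operatorname{tr}(\Sigma R)\ge\|(I-\Pi)L\|_F^2\ge\sum_i\big(L_{ii}-(\Pi L)_{ii}\big)^2\ge d\bar\omega-2\sum_i|(\Pi L)_{ii}| .$$

By Cauchy–Schwarz, the last sum is at most $\|\Pi\|_F\|L\|_F\le\sqrt{nd}$. So $u\ge\bar\omega-2\sqrt{n/d}\ge\bar\omega-2\eta$, and

$$u^2-\bar\omega^2=(u-\bar\omega)^2+2\bar\omega(u-\bar\omega)\ge(u-\bar\omega)^2-4\eta .\tag{10}$$

*Conclusion.* Since $\mathrm{CV}_{\mathcal U}\le\mathrm{CV}/(1-\varepsilon)$, the bounds of Theorem 4 hold for $\mathrm{CV}_{\mathcal U}$ with $\eta+\varepsilon$ in place of $\eta$. The first claim follows from (9) and (10).

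For Gaussian data with unit variances, $t=1$ and $v\ge1$. Therefore

$$\begin{aligned}
2n\big(\mathrm{CV}_{\mathcal U}(f^{\rm pa})-\mathrm{CV}_{\mathcal U}(f^{\rm sym})\big)&\ge 1-2u+3u^2-2\bar\omega^2-C(\eta+\varepsilon)\\
&\ge(1-u)^2+2(u-\bar\omega)^2-C(\eta+\varepsilon).
\end{aligned}$$

The inequality $a^2+2b^2\ge\frac23(a+b)^2$ gives the second claim. ∎

### A.5 Proof of Theorem 6

We may assume $\varepsilon<1/6$. Let $G$ consist of a complete DAG on $r$ *hubs*, together with $d-r$ *leaves* whose parents are all the hubs. The hub vector is $H\sim\mathcal N(0,K)$. Leaf $i$ is $W_i=c_i^\top H+N_i$ with $N_i\sim\mathcal N(0,1/3)$.

Fix a small $\delta>0$ and put independent priors on $K$ and the $c_i$:

- The prior of $K$ is supported on $(1-\delta)I\preceq K\preceq I$.
- The common prior of the $c_i$ is rotation invariant and supported on $\frac23-\delta\le\|c_i\|^2\le\frac23$.

Choose each prior density to be the square of a smooth, compactly supported function. Then $h_i=c_i^\top Kc_i$ lies in $[\frac23-2\delta,\frac23]$, and all variables have variance in $[1-2\delta,1]$.

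Fix two leaves $i,j$ and condition on the coefficients of the other leaves. The remaining parameter is $\vartheta=(K,c_i,c_j)$, with prior density $\pi$. The target is $\psi=c_i^\top Kc_j$. Let $\ell_\vartheta$ be the density of the data available to $f_{ij}$.

The hubs are observed $2n$ times and each of the two leaves $n$ times. The conditional distributions of the other leaves given $H$ do not depend on $\vartheta$. The Fisher information in a direction $(\dot K,\dot c_i,\dot c_j)$ is therefore

$$n\Big(\operatorname{tr}\big[(K^{-1}\dot K)^2\big]+3\dot c_i^\top K\dot c_i+3\dot c_j^\top K\dot c_j\Big).\tag{11}$$

Consider the vector field $\zeta$ given by

$$\dot K=\tfrac12K(c_ic_j^\top+c_jc_i^\top)K,\qquad\dot c_i=\tfrac13c_j,\qquad\dot c_j=\tfrac13c_i .$$

Substitution shows that $\zeta\cdot\nabla\psi$ and the bracket in (11) both equal

$$\tfrac12(h_ih_j+\psi^2)+\tfrac13(h_i+h_j).$$

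Let $m$ be the prior mean of this quantity. The bounds on $h_i,h_j$ give $m\ge\frac23-3\delta$.

We now apply the van Trees argument (Gill and Levit, 1995). Put

$$s=\zeta\cdot\nabla\log\ell_\vartheta+\frac{\operatorname{div}(\pi\zeta)}\pi=\frac{\operatorname{div}(\pi\ell_\vartheta\zeta)}{\pi\ell_\vartheta},$$

and take expectations over both parameter and data. We may assume that $f_{ij}$ has finite mean squared error. Integration by parts in $\vartheta$ gives $\mathbb E[(f_{ij}-\psi)s]=m$.

The first summand of $s$ has mean zero given $\vartheta$. Hence $\mathbb Es^2=nm+\mathcal J$, where $\mathcal J=\mathbb E(\operatorname{div}(\pi\zeta)/\pi)^2$. By the choice of prior, $\mathcal J$ is finite and depends only on $r$ and $\delta$. Cauchy–Schwarz yields

$$\mathbb E(f_{ij}-\psi)^2\ge\frac{m^2}{nm+\mathcal J}\ge\frac1n\Big(\frac23-3\delta-\frac{\mathcal J}n\Big).$$

At most a fraction $2r/d$ of the pairs contains a hub. For two leaves, rotation invariance gives $\mathbb E\psi^2\le1/r$. For all pairs, $\operatorname{Var}(W_iW_j)\le1+\sigma_{ij}^2$. Averaging over the prior, we obtain for large $n$ and $d$

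$$\mathbb E\,[n\,\mathrm{CV}(f)]\ge\Big(1-\frac{2r}d\Big)\Big(\frac23-3\delta-\frac{\mathcal J}n\Big),\qquad\mathbb E\,v\le1+\frac1r+\frac{2r}d .$$

Choose $\delta$ and $1/r$ small, and then $n_0$ large. The prior mean of $n\,\mathrm{CV}(f)-(\frac23-\frac\varepsilon2)v$ is then positive. Hence some parameter satisfies

$$n\,\mathrm{CV}(f)\ge\Big(\frac23-\frac\varepsilon2\Big)v=\frac v2+\Big(\frac16-\frac\varepsilon2\Big)v .$$

Since $v\ge(1-2\delta)^2$, all claims follow for $\delta\le\varepsilon/4$. ∎

### A.6 Proof of Lemma 7

Form $\lfloor d/3\rfloor$ independent triples $(X,Z_0,Y)$ of standard Gaussian variables, and leave the remaining variables isolated. In each triple, $X$ and $Y$ have correlation $1/2$ with $Z_0$. The triple is either a fork $X\leftarrow Z_0\to Y$, with $\sigma_{XY}=1/4$, or a collider $X\to Z_0\leftarrow Y$, with $\sigma_{XY}=0$. All choices have the same skeleton.

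Choose the types independently and uniformly. The data available for the pair $(X,Y)$ are independent of the type of its triple, so the average squared error on this pair is at least $1/64$. Some member of the family therefore has

$$\mathrm{CV}_{\mathcal U}(f)\ge\frac{2\lfloor d/3\rfloor}{64\,d(d-1)}\ge\frac1{128d}.$$

For parent adjustment, $|S|\le4$. For Gaussian data,

$$\mathbb EB_{SS}^{-1}=\frac n{n-|S|-1}\Sigma_{SS}^{-1},\qquad\mathbb E\big[A_{iS}\Sigma_{SS}^{-1}A_{Si}\big]\le1+\frac{|S|+1}n .$$

Since $A$ and $B$ are independent, the right side of (8) is bounded by an absolute constant for $n\ge6$. ∎
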